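\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\Xb}{\overline{\mathtt X}}
\newcommand{\Creg}{\mathcal C_{\rm reg}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Recovering the past of the multifunction from one snapshot]
{Recovering the Past of the Multifunction from One Snapshot in a
Time-Discretized Skorokhod Reflection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Euler scheme of a diffusion with additive noise reflected in a moving
convex body of $\R^m$, the law of the last position determines all the earlier
bodies. This fails in continuous time. From $N$ copies of the last position,
the body $k\ge 1$ steps earlier is estimated at the minimax rate $N^{-1/2}$ when
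$m=1$. When $m\ge 2$, for smooth bodies and an analytic drift, it is estimated
at the rate $(\log\log N)^{2k}/(\log N)^2$, which is proved to be minimax for
every $k$ in the Brownian case.
\end{abstract}
\maketitle

\section{Introduction}

Imagine $N$ animals moving independently during $[0,T]$ in a common territory
$\mathtt C(t)$, a convex body of $\R^m$ which varies with $t$, and a single
survey recording their positions at time $T$. Such a snapshot clearly reveals
$\mathtt C(T)$. Does it also reveal the earlier territories, and how accurately?
In continuous time, the position of one animal is described by the Skorokhod
problem
\begin{equation}\label{sk}
\mathtt X_t=x_0+\int_0^tb(\mathtt X_s)ds+\sigma\mathtt W_t+\mathtt Y_t
\in\mathtt C(t),\qquad
-d\mathtt Y_t\in\mathcal N_{\mathtt C(t)}(\mathtt X_t),
\end{equation}
with the following ingredients.
\begin{itemize}
\item The drift $b:\R^m\to\R^m$ is Lipschitz, $\sigma$ is a constant invertible
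matrix, and $\mathtt W$ is a standard Brownian motion in $\R^m$.
\item The process $\mathtt Y$ is continuous, has bounded variation and starts
from $0$, and $\mathcal N_C(x)$ is the cone of outer normals to $C$ at $x$.
\end{itemize}
Well-posedness is treated by Bernicot and Venel \cite{BV} and Castaing et al.
\cite{CMR}. With $\Delta=T/n$ and $t_j=j\Delta$, the projected Euler scheme of
\cite{BV} starts from $\Xb_0=x_0$ and reads
\begin{equation}\label{euler}
\Xb_j=\Pi_{\mathtt C(t_j)}\big(\Xb_{j-1}+b(\Xb_{j-1})\Delta
+\sigma(\mathtt W_{t_j}-\mathtt W_{t_{j-1}})\big),\qquad 1\le j\le n,
\end{equation}
$\Pi_C$ being the nearest-point map onto $C$. Throughout, $n\ge 2$ is fixed,
$\Delta\|b\|_{\rm Lip}<1$, and $b$, $\sigma$, $x_0$ are known.

Cholaquidis et al. \cite{CFLP} estimate a fixed territory from a reflected
Brownian path. For the scheme (\ref{euler}), Marie \cite{M} proves that the convex
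hull of $N$ copies of $\Xb_j$ converges to $\mathtt C(t_j)$, in Hausdorff distance
if $m=1$, and pointwise if $m>1$ and $\mathtt C$ is decreasing. This requires a
survey at every date of interest. Here the only data are $N$ independent copies
$\Xb_n^1,\dots,\Xb_n^N$ of the \emph{last} position, and the goal is
$\mathtt C(t_{n-k})$ for $1\le k\le n-1$. Theorem \ref{th:id} shows that this set
is identifiable in (\ref{euler}), however fine the grid, but not in (\ref{sk}).
Theorem \ref{th:one} gives the minimax rate $N^{-1/2}$ for $m=1$. For $m\ge 2$,
Theorems \ref{th:up} and \ref{th:low} give upper and lower bounds of the same order
\[
v_{N,k}:=\left(\frac{(\log\log N)^k}{\log N}\right)^2.
\]
So each further step into the past costs exactly a factor $(\log\log N)^2$.

The closest earlier results concern a support observed through one convolution,
which resembles the case $k=1$. For the uniform law on a convex body and Gaussian
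noise, Brunel et al. \cite{BKY} obtain the upper bound
$\log\log N/\sqrt{\log N}$ and, by means of an oscillating boundary, the lower
bound $(\log N)^{-2/\tau}$ for every $\tau\in(0,1)$. For non-convex supports and
unknown noise, Capitao-Miniconi et al. \cite{CGL} reach $1/\log N$ up to powers
of $\log\log N$. We know of no earlier result in which convolutions alternate with
unknown projections. The dependence on $k$ comes from these projections, since
$k$ Gaussian convolutions alone amount to a single one.

Several tools are borrowed. Comparing Gaussian mixtures through their moments is
classical (see Wu and Yang \cite{WY}). Polynomial weights concentrated at the edge
of a support are used in optimization (see Slot and Laurent \cite{SL}). The
continuous-time example is built on Tychonoff's solution of the heat equation
\cite{Ty}. Lemma \ref{lem:bw} is a real and convex version of the smooth
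non-pluripolar curve of Diederich and Forn{\ae}ss \cite{DF}.

\medskip
\noindent{\bf Notations and basic definitions:}
\begin{itemize}
\item $B(x,r)$ is a closed Euclidean ball, $\Sp$ is the unit sphere, $\mathbf I$
is the identity matrix, and $\|f\|_E=\sup_E|f|$. The support function of a convex
body $C$ is $h_C$, and $\dH(C,C')=\|h_C-h_{C'}\|_{\Sp}$.
\item $\gamma_\Gamma$ is the centered Gaussian density of covariance $\Gamma$,
and $f_\#\mu$ is the image of $\mu$ by $f$. Densities are identified with measures.
\item $G:={\rm Id}+\Delta b$, which is a bi-Lipschitz bijection of $\R^m$,
and $\Sigma:=\Delta\sigma\sigma^*$. We write $C_j:=\mathtt C(t_j)$ and
$\mathbf C:=(C_1,\dots,C_n)$. The law $\mu_j=\mu_j^{\mathbf C}$ of $\Xb_j$
satisfies
\begin{equation}\label{rec}
\mu_j=(\Pi_{C_j})_\#p_j\quad\text{with}\quad
p_j:=\gamma_\Sigma*G_\#\mu_{j-1}.
\end{equation}
The objects attached to a second tuple $\mathbf C'$ carry a prime.
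\item Fix $0<r<R$ with $\|x_0\|\le R$. The class $\mathcal C$ consists of the
tuples such that each $C_j$ lies in $B(0,R)$ and contains a ball of radius $r$.
In the subclass $\Creg$, each $C_j$ is a union of balls of radius $r$ (the usual
rolling condition).
\item $c$ and $A$ are positive constants depending only on
$m,n,T,b,\sigma,r,R$. They may change from line to line unless they are numbered.
\end{itemize}

\section{Main results}

We begin with identifiability, for which the scheme and its continuous-time limit
behave in opposite ways.

\begin{theorem}\label{th:id}
\begin{enumerate}
\item The law of $\Xb_n$ determines the convex bodies $C_1,\dots,C_n$.
\item Let $b=0$, $\sigma=\mathbf I$, $x_0=0$ and $0<s_1<s_2<T$. There are
$C^\infty$ functions $I<S$, with $S<1$ on $(s_1,s_2)$, such that the solution of
(\ref{sk}) has the same law at time $T$ for
$\mathtt C(t)=[I(t),S(t)]\times[-1,1]^{m-1}$ as for $\mathtt C(t)=[-1,1]^m$.
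\end{enumerate}
\end{theorem}

For $\mathcal A\subset\mathcal C$, consider the minimax risk
\[
\mathcal R_{N,k}(\mathcal A):=\inf_{\widehat C}\sup_{\mathbf C\in\mathcal A}
\mathbb E\,\dH(\widehat C,C_{n-k}),
\]
where $\widehat C$ ranges over the estimators computed from
$\Xb_n^1,\dots,\Xb_n^N$. One minimum distance estimator will serve for all $k$.
Let $\widehat\mu_N$ be the empirical measure of the data and, for a finite signed
measure $\nu$ with Fourier transform $\mathcal F\nu$, set
\[
\|\nu\|_*^2:=\int_{\R^m}|\mathcal F\nu(\xi)|^2(1+\|\xi\|^2)^{-m-1}d\xi.
\]
Fix a sequence in $\mathcal A$ whose terminal laws are $\|\cdot\|_*$-dense in
$\{\mu_n^{\mathbf C}:\mathbf C\in\mathcal A\}$. Let
$\widetilde{\mathbf C}=(\widetilde C_1,\dots,\widetilde C_n)$ be its first term
which minimizes $\|\mu_n^{\mathbf C}-\widehat\mu_N\|_*$ over $\mathcal A$ up to
$1/N$, and put
\[
\widetilde{\mathcal R}_{N,k}(\mathcal A):=\sup_{\mathbf C\in\mathcal A}
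\mathbb E\,\dH(\widetilde C_{n-k},C_{n-k})\ge\mathcal R_{N,k}(\mathcal A).
\]
In the next three statements, $1\le k\le n-1$ and $N$ is large enough. On the line,
the rate does not depend on $k$.

\begin{theorem}\label{th:one}
If $m=1$ and $b$ is of class $C^1$, then
\[
cN^{-1/2}\le\mathcal R_{N,k}(\mathcal C)\le
\widetilde{\mathcal R}_{N,k}(\mathcal C)\le AN^{-1/2}.
\]
\end{theorem}

In higher dimension the whole past can still be recovered, at logarithmic speed.

\begin{theorem}\label{th:up}
If $m\ge 2$ and $b$ is real analytic, then
\[
\widetilde{\mathcal R}_{N,k}(\Creg)\le Av_{N,k}
\quad\text{and}\quad
\widetilde{\mathcal R}_{N,k}(\mathcal C)\le Av_{N,k+1}.
\]
\end{theorem}

Our main result is that none of the iterated logarithms in $v_{N,k}$ can be removed.

\begin{theorem}\label{th:low}
If $m\ge 2$, $b=0$, $\sigma=\mathbf I$ and $x_0=0$, then
\[
c\,\frac{(\log\log N)^{2k}}{(\log N)^2}\le\mathcal R_{N,k}(\Creg)\le
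A\,\frac{(\log\log N)^{2k}}{(\log N)^2}.
\]
\end{theorem}

Two conversions explain this rate. A Gaussian step turns the equality of moments
up to order $K$ into a total variation distance $e^{-cK\log K}$. Then, by deforming
the next body, a total variation distance $e^{-L}$ can be turned into the exact
equality of moments up to order $cL$ (Lemma \ref{lem:erase}). The upper bound
shows that no choice of the bodies hides the past faster.

The lower bound for $m\ge 2$ is proved only for the Brownian scheme, and on the
larger class $\mathcal C$ our bounds differ by a factor $(\log\log N)^2$. We make
no claim on the cost of computing $\widetilde{\mathbf C}$.

\appendix
\section{Proofs}

Four elementary facts are used repeatedly. First, for $\mathbf C\in\mathcal C$,
the measure $G_\#\mu_{j-1}$ lives on a fixed compact set, so
\begin{equation}\label{gauss}
ce^{-A\|y\|^2}\le p_j(y)\le Ae^{-c\|y\|^2},
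\end{equation}
and the upper bound extends to the derivatives of any fixed order. Second, by
Chebyshev's growth inequality in each variable and Cauchy's estimates, if
$E\subset\R^m$ is compact with nonempty interior, then a polynomial
$P=\sum_\alpha P_\alpha x^\alpha$ of degree at most $K$, $K\ge 1$, satisfies
\begin{equation}\label{coef}
\textstyle\sum_\alpha|P_\alpha|\le e^{A_EK}\|P\|_E.
\end{equation}
Third, for $\mathbf C\in\mathcal A$ we have
$\|\mu_n^{\widetilde{\mathbf C}}-\mu_n\|_*\le 2\|\widehat\mu_N-\mu_n\|_*+1/N$, and
$\mathcal F\widehat\mu_N(\xi)$ has variance at most $1/N$. Hence
\begin{equation}\label{fit}
\mathbb E\|\mu_n^{\widetilde{\mathbf C}}-\mu_n\|_*^2\le A/N.
\end{equation}
Fourth, Le Cam's two-point bound states that, for
$\mathbf C,\mathbf C'\in\mathcal A$,
\begin{equation}\label{lecam}
\mathcal R_{N,k}(\mathcal A)\ge\tfrac12\dH(C_{n-k},C_{n-k}')
\big(1-{\rm TV}(\mu_n^{\otimes N},(\mu_n')^{\otimes N})\big).
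\end{equation}

\subsection{Proof of Theorem \ref{th:id}}

(1) The density $p_j$ is positive and real analytic, and $\mu_j=p_j$ on the
interior of $C_j$. Thus $\mu_j$ determines $C_j$, which is its support, and then
$p_j$ on $\R^m$ by analytic continuation. Since $\mathcal F\gamma_\Sigma$ does not
vanish and $G$ is a homeomorphism, $p_j$ determines $\mu_{j-1}$. A backward
induction concludes.

\medskip
\noindent(2) The coordinates of $\mathtt X$ are independent one-dimensional
reflected processes, so we may take $m=1$. For the fixed interval $[-1,1]$, the
distribution function of $\mathtt X_t$ is given on $[-1,1]$ by
\[
F_0(t,x)=\int_{-1}^x\sum_{l\in\mathbb Z}\gamma_t(y-2l)dy.
\]
On $(0,\infty)\times\R$, this function satisfies
$\partial_tF_0=\frac12\partial_x^2F_0$ and $\partial_xF_0>0$. Let
$g(t)=\exp(-(t-s_1)^{-2}-(s_2-t)^{-2})$ on $(s_1,s_2)$ and $g=0$ elsewhere. Then
$|g^{(l)}|\le M^{l+1}(l!)^{3/2}$ for some $M$ (see John \cite{J}, Section 7.1). So
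\[
F(t,x):=F_0(t,x)+\varepsilon\sum_{l\ge 0}\frac{2^lg^{(l)}(t)}{(2l)!}(x-1)^{2l}
\]
is a smooth solution of the same heat equation, equal to $F_0$ for
$t\notin(s_1,s_2)$. For small $\varepsilon>0$ and all $t>0$, we have
$\partial_xF(t,\cdot)>0$ on $[-2,2]$, $F(t,-2)<0$ and $F(t,2)>1$. The equations
$F(t,I(t))=0$ and $F(t,S(t))=1$ therefore define smooth functions $-2<I<S<2$, equal
to $-1$ and $1$ outside $(s_1,s_2)$. Since $F(t,1)=1+\varepsilon g(t)$, we get
$S<1$ on $(s_1,s_2)$.

Let $\mathtt X$ be reflected in $[I,S]$, and put $U_t=F(t,\mathtt X_t)$ for
$t\ge s_1$. The variable $U_{s_1}$ is uniform on $[0,1]$. Define a smooth positive
function $a$ by $a(t,F(t,x))=(\partial_xF(t,x))^2$. Then
$\partial_ua=2\partial_x^2F$, and It\^o's formula gives
\[
dU_t=\tfrac12\partial_ua(t,U_t)dt+\sqrt{a(t,U_t)}\,(d\mathtt W_t+d\mathtt Y_t),
\]
where $\mathtt Y$ varies only when $U_t\in\{0,1\}$. For
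$\phi\in C_c^\infty((0,1))$, let $w$ be the classical solution on
$[s_1,T]\times[0,1]$ of
\[
\partial_tw+\tfrac12\partial_u(a\partial_uw)=0,\qquad
\partial_uw(t,0)=\partial_uw(t,1)=0,\qquad w(T,\cdot)=\phi.
\]
Both $\mathbb Ew(t,U_t)$ and $\int_0^1w(t,u)du$ are constant in $t$, and they agree
at $s_1$. Hence $U_T$ is uniform, and $\mathtt X_T$ has distribution function
$F(T,\cdot)=F_0(T,\cdot)$ on $[-1,1]$.\qed

\subsection{Proof of Theorem \ref{th:one}}

Write $C_j=[I_j,S_j]$ and $\vartheta=(I_j,S_j)_{j\le n}$. By induction in
(\ref{rec}), for $f\in C^1(\R)$, the integral $\mu_j(f)$ is a $C^1$ function of
$\vartheta$ on the open set $\{I_j<S_j\text{ for all }j\}$. Its derivative in a
direction $(\dot I_j,\dot S_j)_j$ is
\[
\dot\mu_j(f)=\int f(\Pi_{C_j}y)\dot p_j(y)dy
+\dot I_jf'(I_j)\int_{-\infty}^{I_j}p_j+\dot S_jf'(S_j)\int_{S_j}^\infty p_j,
\]
where $\dot p_j(y)=\dot\mu_{j-1}(\gamma_\Sigma(y-G(\cdot)))$ and $\dot\mu_0=0$. In
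particular $\mathcal F\dot\mu_n(\xi)=O(1+|\xi|)$ locally uniformly in $\vartheta$.
By dominated convergence, $\vartheta\mapsto\mu_n$ is of class $C^1$ for
$\|\cdot\|_*$.

This map is injective by Theorem \ref{th:id}, and so is its differential. Indeed,
suppose that $\dot\mu_j=0$. The first term above is a measure, so the coefficients
of $f'(I_j)$ and $f'(S_j)$ vanish, that is, $\dot I_j=\dot S_j=0$. Moreover
$\dot p_j=0$ on $(I_j,S_j)$, hence on $\R$ by analyticity. Taking Fourier
transforms, and since $G$ is a $C^1$ diffeomorphism, we get $\dot\mu_{j-1}=0$, and
the argument can be repeated. An injective $C^1$ immersion has a Lipschitz inverse
on compact sets. Thus $\|\vartheta-\vartheta'\|\le A\|\mu_n-\mu_n'\|_*$ on
$\mathcal C$, and (\ref{fit}) gives the upper bound.

For the lower bound, take $j=n-k$ and two elements of $\mathcal C$ which differ
only by $S_j'=S_j+\varepsilon$. When the schemes are driven by the same noise,
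$|G(\Xb_j)-G(\Xb_j')|\le 2\varepsilon$. By convexity, the Kullback divergence
between $p_{j+1}$ and $p_{j+1}'$ is at most $2\varepsilon^2/\Sigma$. By data
processing, the same holds between $\mu_n$ and $\mu_n'$. Pinsker's inequality and
(\ref{lecam}) conclude, with $\varepsilon=cN^{-1/2}$.\qed

\subsection{Proof of Theorem \ref{th:up}}

For $K\ge 1$, let $\mathcal E_K$ be the set of entire functions on $\mathbb C^m$
such that $|f(z)|\le\exp(K(1+\|z\|^2))$. A signed measure $\nu$ on $B(0,R)$ is
called \emph{$K$-negligible} if $|\int fd\nu|\le e^{-K}$ for every
$f\in\mathcal E_K$. We need two lemmas, valid for
$\mathbf C,\mathbf C'\in\mathcal C$ and for $K,L$ larger than a constant.

\begin{lemma}\label{lem:supp}
If $\mu_j-\mu_j'$ is $K$-negligible, then $\dH(C_j,C_j')\le A(\log K)^2/K^2$. If
moreover $\mathbf C,\mathbf C'\in\Creg$, then $\dH(C_j,C_j')\le A/K^2$.
\end{lemma}

\begin{lemma}\label{lem:back}
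If $\mu_j-\mu_j'$ is $L$-negligible, then $\mu_{j-1}-\mu_{j-1}'$ is
$(cL/\log L)$-negligible.
\end{lemma}

\noindent They are established in Subsubsections \ref{ss:supp} and \ref{ss:back}.

\medskip
Take $\mathbf C'=\widetilde{\mathbf C}$. By (\ref{fit}),
$\|\mu_n-\mu_n'\|_*\le N^{-1/4}$ outside an event of probability at most
$AN^{-1/2}$, on which the loss is at most $2R$. Fix a smooth compactly supported
function $\zeta$ equal to $1$ on $B(0,R)$. For $f\in\mathcal E_K$, Cauchy's
estimates bound the Sobolev norm $\|\zeta f\|_{H^{m+1}}$ by $e^{AK}$. So, outside
the exceptional event, $|\int fd(\mu_n-\mu_n')|\le e^{AK}N^{-1/4}$, and
$\mu_n-\mu_n'$ is $(c\log N)$-negligible. After $k$ applications of Lemma
\ref{lem:back}, $\mu_{n-k}-\mu_{n-k}'$ is $K$-negligible with
$K=c\log N/(\log\log N)^k$. Lemma \ref{lem:supp} gives both bounds.\qed

\subsubsection{Proof of Lemma \ref{lem:supp}}\label{ss:supp}

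Drop the index $j$ and fix $u\in\Sp$. By symmetry, it suffices to bound
$h_C(u)-h_{C'}(u)$ from above. The depth $\delta(x)=h_C(u)-\langle u,x\rangle$ maps
$C$ into $[0,2R]$. Put $D_s=C\cap\{\delta\le s\}$ and $\omega(s)=\mu(D_s)$. If
$x_*\in D_0$, then by convexity
\begin{equation}\label{homot}
D_{\lambda s}\subset x_*+\lambda(D_s-x_*),\qquad\lambda\ge 1.
\end{equation}
With $\lambda=2R/s$, this and (\ref{gauss}) give $\omega(s)\ge cs^m$ for $s\le 2R$.

For an integer $M\ge 2$, let $\varphi$ be the polynomial of degree $M-1$ defined by
\[
\varphi(2R\sin^2\theta)=\left(\frac{\sin M\theta}{M\sin\theta}\right)^2,
\qquad\text{and let}\quad s_0=\frac{2R}{M^2}.
\]
Then $0\le\varphi(s)\le\min(1,s_0/s)$ on $[0,2R]$, and
$\varphi\ge 4/\pi^2>2/5$ on $[0,s_0]$. For an even integer $a\ge 2$, the polynomial
$Q=(\varphi\circ\delta)^a$ is nonnegative on $\R^m$, and
$Z:=\int Qd\mu\ge(2/5)^a\omega(s_0)$. The polynomial
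$f=(\langle u,\cdot\rangle-h_{C'}(u))Q$ is nonpositive on $C'$. By (\ref{coef})
applied to $\varphi$, it belongs to $\mathcal E_K$ as soon as $aM\le c_1K$. Take
$M=\lfloor c_1K/a\rfloor$. Then $\int fd\mu\le e^{-K}$, that is,
\begin{equation}\label{test}
h_C(u)-h_{C'}(u)\le Z^{-1}\left(\int\delta Q\,d\mu+e^{-K}\right).
\end{equation}
Splitting at $\delta=5s_0$ gives $\int\delta Q\,d\mu\le 5s_0Z+2R\,5^{-a}$. The
right-hand side of (\ref{test}) is thus at most
$5s_0+AM^{2m}(2^{-a}+(5/2)^ae^{-K})$. The choice
$a=2\lceil(m+1)\log_2K\rceil$ proves the first claim.

Suppose now that $C$ is a union of balls of radius $r$. Then $\partial C$ is of
class $C^{1,1}$, with outer normal $\mathbf n$ and principal curvatures
$\kappa_i\in[0,1/r]$ almost everywhere. By the area formula, the restriction of
$\mu$ to $\partial C$ has surface density
\[
\int_0^\infty p(x+t\mathbf n(x))\prod_{i<m}(1+t\kappa_i(x))\,dt,
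\]
which lies in $[c,A]$ by (\ref{gauss}). The flat base of $D_s$ is covered by the
orthogonal projection of $D_s\cap\partial C$, so its area is not larger. Hence
$\omega(s)$ is comparable to the sum of the volume and the surface area of $D_s$.
Both are monotone on convex bodies, and (\ref{homot}) yields
$\omega(\lambda s)\le A\lambda^m\omega(s)$. With $a=2m+2$,
\[
\int\delta Q\,d\mu\le s_0\omega(s_0)+
\sum_{l\ge 0}2^{l+1}s_0\,2^{-la}\,\omega(2^{l+1}s_0)\le As_0\omega(s_0)\le As_0Z.
\]
The second claim follows from (\ref{test}).\qed

\subsubsection{Proof of Lemma \ref{lem:back}}\label{ss:back}

Set $\nu=G_\#(\mu_{j-1}-\mu_{j-1}')$, and take a ball $B(a,r)\subset C_j$. For large
$L$, Lemma \ref{lem:supp} gives $B(a,3r/4)\subset C_j'$. So $\mu_j-\mu_j'$ and
$p_j-p_j'$ coincide in the interior of $B(a,3r/4)$. For $x\in B(a,r/4)$, the
function $z\mapsto\exp(-\frac L2\sum_i(z_i-x_i)^2)$ belongs to $\mathcal E_L$.
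Therefore, with $\Gamma=\Sigma+\mathbf I/L$,
\[
|\gamma_\Gamma*\nu(x)|=|\gamma_{\mathbf I/L}*(p_j-p_j')(x)|
\le L^{m/2}\big(e^{-L}+4e^{-Lr^2/8}\big).
\]
Put $w(y)=\gamma_\Gamma(a-y)$. Since
$\gamma_\Gamma(a+\Gamma\xi-y)=
e^{\langle\xi,y-a\rangle-\langle\xi,\Gamma\xi\rangle/2}w(y)$, there is
$c_2\in(0,1)$ such that
\[
\left|\int e^{\langle\xi,y\rangle}w(y)\nu(dy)\right|\le e^{-cL}
\qquad\text{for all }\xi\in B(0,c_2).
\]
For a large integer $M$, let $\beta=c_2/M$ and
$\psi(y)=((e^{\beta y_i}-1)/\beta)_{i\le m}$. Expanding the monomials in $\psi$
into exponentials, we obtain
\begin{equation}\label{mom}
\left|\int\psi^\alpha w\,d\nu\right|\le(2/\beta)^Me^{-cL},\qquad|\alpha|\le M.
\end{equation}

As $M\to\infty$, both $\psi$ and its inverse
$\psi^{-1}(z)=(\beta^{-1}\log(1+\beta z_i))_i$ tend to the identity, uniformly on
bounded subsets of $\mathbb C^m$. Fix a cube $E$ containing $\psi(G(B(0,R)))$ for
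all large $M$. The map $G^{-1}$ is real analytic, so it extends holomorphically
near $E$. Consequently there is a complex neighborhood of $E$, independent of
$K$, $L$ and large $M$, on which
\[
F:=\frac{f\circ G^{-1}}{w}\circ\psi^{-1}
\]
is holomorphic and bounded by $e^{AK}$ for every $f\in\mathcal E_K$. The Chebyshev
coefficients of $F$ on $E$ then decay geometrically (Bernstein's theorem).
Truncation gives a polynomial $P$ of degree at most $M$ with
$\|F-P\|_E\le e^{AK-cM}$. By (\ref{coef}) and (\ref{mom}),
\[
\left|\int fd(\mu_{j-1}-\mu_{j-1}')\right|
=\left|\int(F\circ\psi)\,w\,d\nu\right|
\le e^{A_1K-c_3M}+e^{A(K+M\log M)-cL}.
\]
Take $M=\lceil(A_1+2)K/c_3\rceil$ and $K=c_4L/\log L$, with $c_4$ small. Each term
is then at most $e^{-2K}$, and the sum is at most $e^{-K}$.\qed

\subsection{Proof of Theorem \ref{th:low}}

Only the lower bound remains to be proved. After a dilation of space, which only
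changes $\Delta$, we assume $r<1<R$. Write $\gamma=\gamma_{\Delta\mathbf I}$, and let
$\mathcal P$ be the set of densities $\gamma*\mu$, with $\mu$ a probability measure
on $B(0,R)$. They all satisfy (\ref{gauss}).

Functions $h$ and $\chi$ on $\Sp$ are identified with their positively
$1$-homogeneous extensions, and
$\|h\|_{C^2}:=\max_\Sp(|h|+\|\nabla h\|+\|D^2h\|_{\rm op})$. Set
\[
\mathcal H:=\{h\in C^2(\Sp):\|h-1\|_{C^2}\le\eta_0\},\qquad
\eta_0:=\tfrac12\min(1-r,R-1).
\]
For $h\in\mathcal H$, the function $h-r\|\cdot\|$ is convex. So $h$ is the support
function of a body $C[h]\subset B(0,R)$ which is a union of balls of radius $r$. The
key is the next lemma: a deformation of the body can erase all trace of the previous
steps from the first moments.

\begin{lemma}\label{lem:erase}
Let $L$ be larger than a constant, and let $p,p'\in\mathcal P$ satisfy
$\|p-p'\|_{L^1}\le e^{-L}$. There are $h,h'\in\mathcal H$ such that
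$(\Pi_{C[h]})_\#p$ and $(\Pi_{C[h']})_\#p'$ have the same moments up to order $cL$.
\end{lemma}

One cannot prove this by linearizing at the ball, because the gradient of
$(1-\|x\|^2)^2$ vanishes on $\Sp$. We linearize near a body on whose boundary no
polynomial can be very small.

\begin{lemma}\label{lem:bw}
For every $\eta\in(0,\eta_0]$, there are $h_0$ with $\|h_0-1\|_{C^2}\le\eta$ and
$A_\eta>0$ such that, for every $K\ge 1$ and every polynomial $P$ of degree at most
$K$,
\[
\|P\|_{B(0,R)}\le e^{A_\eta K}\|P\|_{\partial C[h_0]}.
\]
\end{lemma}

\noindent These lemmas are established in Subsubsections \ref{ss:erase} and
\ref{ss:bw}. Granting them, we quantify the effect of a Gaussian step (Step 1),
construct two bodies at the date $t_{n-k}$ (Step 2), and choose the later bodies so
as to hide their difference (Step 3).

\medskip
\noindent{\bf Step 1.} Let $\nu$ be the difference of two probability measures on
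$B(0,R)$ with the same moments up to order $K$. By the Cauchy--Schwarz inequality,
\[
\|\gamma*\nu\|_{L^1}^2\le\int\frac{(\gamma*\nu)^2}{\gamma}
=\iint e^{\langle x,x'\rangle/\Delta}\nu(dx)\nu(dx')
\le 4\sum_{l>K}\frac{(R^2/\Delta)^l}{l!}.
\]
Hence, for large $K$,
\begin{equation}\label{tv}
\|\gamma*\nu\|_{L^1}\le\exp(-\tfrac14K\log K).
\end{equation}

\noindent{\bf Step 2.} Let $j=n-k$. Take $C_l=C_l'=B(0,1)$ for $l<j$, so that
$p_j=p_j'$ is radial. For a large integer $K$, put
\[
h_\pm(u)=1\pm c_5K^{-2}\,{\rm Re}\big((u_1+{\rm i}u_2)^K\big),\qquad u\in\Sp.
\]
If $c_5$ is small, then $h_\pm\in\mathcal H$ for every $K$. Set $C_j=C[h_+]$ and
$C_j'=C[h_-]$, so that $\dH(C_j,C_j')=2c_5K^{-2}$. The laws $\mu_j$ and $\mu_j'$ are
invariant under the rotation of angle $2\pi/K$ in the first two coordinates, and
the rotation of angle $\pi/K$ exchanges them. Consider a polynomial
\[
(x_1+{\rm i}x_2)^{\alpha_1}(x_1-{\rm i}x_2)^{\alpha_2}
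x_3^{\alpha_3}\cdots x_m^{\alpha_m},\qquad|\alpha|<K.
\]
If $\alpha_1\ne\alpha_2$, its integral vanishes under both laws. Otherwise it is
invariant under these rotations, and its two integrals agree. Thus $\mu_j$ and
$\mu_j'$ have the same moments up to order $K-1$.

\medskip
\noindent{\bf Step 3 (conclusion).} By (\ref{tv}),
$\|p_{j+1}-p_{j+1}'\|_{L^1}\le e^{-cK\log K}$. Suppose that
$\|p_l-p_l'\|_{L^1}\le e^{-L}$ for some $j<l<n$. Choose $C_l$ and $C_l'$ by Lemma
\ref{lem:erase}. Then (\ref{tv}) gives
$\|p_{l+1}-p_{l+1}'\|_{L^1}\le e^{-cL\log L}$. Repeat this $k-1$ times and take
$C_n=C_n'=B(0,1)$. We obtain $\mathbf C,\mathbf C'\in\Creg$ such that
\[
{\rm TV}(\mu_n^{\otimes N},(\mu_n')^{\otimes N})\le N\|p_n-p_n'\|_{L^1}
\le N\exp(-cK(\log K)^k).
\]
This is at most $1/2$ for $K=\lceil A\log N/(\log\log N)^k\rceil$ with $A$ large. By
(\ref{lecam}), $\mathcal R_{N,k}(\Creg)\ge c_5K^{-2}/2\ge cv_{N,k}$.\qed

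\subsubsection{Proof of Lemma \ref{lem:erase}}\label{ss:erase}

Let $K$ be a large integer. Let $\mathcal V$ be the space of real polynomials of
degree at most $K$ vanishing at $0$, with the Euclidean norm $|\cdot|$ of the
coefficients. Define the moment map $\Phi_p:\mathcal H\to\mathcal V$ by
\[
\langle\Phi_p(h),P\rangle=\int P(\Pi_{C[h]}y)p(y)dy,\qquad P\in\mathcal V.
\]
We look for $h_*\in\mathcal H$ such that $\Phi_p(\mathcal H)$ contains a ball of
radius $e^{-AK}$ around $\Phi_p(h_*)$. Step 1 computes the differential of $\Phi_p$
on a spherical piece of boundary. Step 2 recovers $\nabla P$ from pieces of finitely
many radii. Step 3 inserts such pieces all over the body of Lemma \ref{lem:bw}.
Step 4 shows that the differential is then onto, and Step 5 inverts $\Phi_p$. All
constants are uniform in $p\in\mathcal P$ and $K$.

\medskip
\noindent{\bf Step 1.} Let $H(u)$ be the restriction of $D^2h(u)$ to $u^\perp$.
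Parametrize the interior of $C[h]$ by $t\nabla h(u)$ and its exterior by
$\nabla h(u)+su$. This gives
\begin{align*}
\langle\Phi_p(h),P\rangle
&=\int_\Sp\int_0^1(Pp)(t\nabla h(u))\,t^{m-1}h(u)\det H(u)\,dt\,du\\
&\quad+\int_\Sp\int_0^\infty P(\nabla h(u))\,p(\nabla h(u)+su)
\det(H(u)+s\mathbf I)\,ds\,du.
\end{align*}
The integrands are smooth in $(h,\nabla h,D^2h)(u)$. If $|P|=1$, the derivatives of
$P$ of any fixed order are at most $e^{AK}$ on any fixed ball, and those of $p$ have
Gaussian decay. So $\Phi_p$ is differentiable and, for $h,h+\chi\in\mathcal H$,
\begin{equation}\label{taylor}
|\Phi_p(h+\chi)-\Phi_p(h)-D\Phi_p(h)\chi|\le e^{AK}\|\chi\|_{C^2}^2.
\end{equation}

To compute $D\Phi_p(h)$, write $\Pi=\Pi_{C[h]}$. For $y\notin C[h]$, the vector
$\xi=y-\Pi y$ solves $y=\xi+\nabla h(\xi)$. Differentiating this equation with
respect to $h$ and to $y$, we find
\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Pi_{C[h+\varepsilon\chi]}y
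=(\mathbf I+D^2h(\xi))^{-1}\nabla\chi(\xi)=\nabla_y[\chi(y-\Pi y)].
\]
This vector has norm at most $\|\chi\|_{C^2}$, and the derivative is zero for $y$ in
the interior of $C[h]$. We may therefore differentiate under the integral. Since
$\chi(y-\Pi y)$ vanishes on $\partial C[h]$, an integration by parts gives
\[
\langle D\Phi_p(h)\chi,P\rangle=-\int_{\R^m\setminus C[h]}\chi(y-\Pi y)\,
{\rm div}\big(p\,(\nabla P)\circ\Pi\big)(y)\,dy.
\]
Suppose that $h(u)=\langle z,u\rangle+\rho$ on an open subset of $\Sp$ containing
the support of $\chi$. For $u$ in this set and $y=z+(\rho+s)u$ with $s>0$, we have
$\Pi y=z+\rho u$, $D\Pi(y)=\frac{\rho}{\rho+s}(\mathbf I-uu^*)$,
$\chi(y-\Pi y)=s\chi(u)$ and $dy=(\rho+s)^{m-1}ds\,du$. Hence
\begin{equation}\label{var}
\langle D\Phi_p(h)\chi,P\rangle=\int_\Sp\chi(u)\,\mathcal W(z+\rho u,u,\rho)\,du,
\end{equation}
where
\begin{align*}
\mathcal W(x,u,\rho):=-\int_0^\infty s(\rho+s)^{m-2}
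\Big[&(\rho+s)\langle\nabla p(x+su),\nabla P(x)\rangle\\
&+\rho\,p(x+su)\,{\rm tr}\big((\mathbf I-uu^*)D^2P(x)\big)\Big]ds.
\end{align*}
The function $\mathcal W$ is smooth on $\R^m\times\Sp\times\R$, and it is a
polynomial of degree at most $m-1$ in $\rho$.

\medskip
\noindent{\bf Step 2.} For $x\in B(0,R)$ and orthonormal vectors $u,e$, put
$u_\tau=u\cos\tau+e\sin\tau$ and
\[
F_{x,u,e}(\tau,\rho):=\mathcal W(x+\rho(u_\tau-u),u_\tau,\rho).
\]
Given $x$ and $u$, choose $e$ such that $\nabla P(x)$ lies in the span of $u$ and
$e$, and write $F=F_{x,u,e}$. At $\rho=0$,
\[
F(\tau,0)=-\int_0^\infty s^m\langle\nabla p(x+su_\tau),\nabla P(x)\rangle ds.
\]
The density $p$ is a mixture of the $\gamma(\cdot-y)$, $y\in B(0,R)$, and
\[
\|x+su_\tau-y\|^2=s^2+2s\langle u_\tau,x-y\rangle+\|x-y\|^2.
\]
So $F(\cdot,0)$ extends to an entire function, bounded by $A\|\nabla P(x)\|$ on the
disc $|\tau|\le 2\pi$. Take $\tau_*\in[-\pi,\pi]$ with
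$\nabla P(x)=\|\nabla P(x)\|u_{\tau_*}$. Integrating by parts in $s$,
\[
F(\tau_*,0)=m\|\nabla P(x)\|\int_0^\infty s^{m-1}p(x+su_{\tau_*})ds
\ge c\|\nabla P(x)\|.
\]
By Cauchy's estimates, the terms of order greater than $\ell$ in the Taylor series
of $F(\cdot,0)$ contribute at most $A2^{-\ell}\|\nabla P(x)\|$ to this value. Thus
there is an integer $\ell\ge 1$, depending only on $m,\Delta,R$, such that
\[
\max_{0\le l\le\ell}|\partial_\tau^lF(0,0)|\ge c\|\nabla P(x)\|.
\]
At $\tau=0$, the first argument of $\mathcal W$ equals $x$ for every $\rho$. By the
chain rule, $\partial_\tau^lF(0,\rho)$ is therefore a polynomial in $\rho$ of degree
at most $l+m-1$. For distinct numbers $\rho_1,\dots,\rho_{\ell+m}$, Lagrange
interpolation yields
\begin{equation}\label{elim}
\max_{0\le l\le\ell}\ \max_{1\le i\le\ell+m}|\partial_\tau^lF(0,\rho_i)|
\ge c\|\nabla P(x)\|,
\end{equation}
where $c$ also depends on the $\rho_i$.

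\medskip
\noindent{\bf Step 3.} For a small $\eta$, take $h_0$ from Lemma \ref{lem:bw} and
distinct radii $\rho_1,\dots,\rho_{\ell+m}$ in $[1-\eta,1+\eta]$. Let $\theta>0$ be
small. Choose a maximal $20(\ell+m)\theta$-separated subset of $\Sp$ for the
geodesic distance. Replace each of its points by $\ell+m$ points spaced $5\theta$
apart on a geodesic starting there, and label them $\rho_1,\dots,\rho_{\ell+m}$. The
resulting set $\mathcal U$ is $5\theta$-separated, and every label occurs within
distance $25(\ell+m)\theta$ of every point of $\Sp$.

For $v\in\mathcal U$ with label $\rho_v$, put
\[
x_v=\nabla h_0(v),\qquad z_v=x_v-\rho_vv,\qquad
h_v(u)=\langle z_v,u\rangle+\rho_v\|u\|.
\]
Let $\zeta_v$ be a smooth function on $\Sp$, equal to $1$ on the cap of center $v$
and radius $\theta$, supported in the cap of radius $2\theta$, and with derivatives
of order $i\le 2$ of size $O(\theta^{-i})$. On $\Sp$, define
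\[
h_*:=h_0+\sum_{v\in\mathcal U}\zeta_v(h_v-h_0).
\]
The function $h_v-h_0$ and its gradient vanish at $v$, and its Hessian is $O(\eta)$.
On the support of $\zeta_v$, it is thus $O(\eta\theta^2)$, with gradient
$O(\eta\theta)$. These supports are disjoint, so $\|h_*-1\|_{C^2}=O(\eta)$, with a
constant depending only on $m$. We now fix $\eta$, and with it $h_0$ and the
$\rho_i$, so that $\|h_*-1\|_{C^2}\le\eta_0/2$ for every small $\theta$.

\medskip
\noindent{\bf Step 4.} We claim that, for a suitable $\theta$ independent of $P$,
\begin{equation}\label{onto}
\sup_{\|\chi\|_{C^2}\le 1}\langle D\Phi_p(h_*)\chi,P\rangle\ge e^{-AK}
\qquad\text{for all }P\in\mathcal V\text{ with }|P|=1.
\end{equation}
Since $P(0)=0$, (\ref{coef}) shows that some first derivative of $P$ has supremum
norm at least $e^{-AK}$ on $B(0,R)$. By Lemma \ref{lem:bw},
$\|\nabla P(x)\|\ge e^{-AK}$ at some point $x=\nabla h_0(u)$ of $\partial C[h_0]$.
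By (\ref{elim}), there are $e$, $l\le\ell$ and $i$ such that
\[
|\partial_\tau^lF_{x,u,e}(0,\rho_i)|\ge e^{-A_2K}.
\]
The derivatives of $F_{x,u,e}(\tau,\rho_i)$ with respect to $(x,u,e,\tau)$ of order
at most $\ell+1$ are bounded by $e^{A_3K}$. Neither $A_2$ nor $A_3$ depends on
$\theta$, and we set $\theta:=e^{-(A_2+A_3+1)K}$.

Take $v\in\mathcal U$ with label $\rho_i$ and $\|v-u\|\le A\theta$, and a unit
vector $e'\perp v$ with $\|e'-e\|\le A\theta$. Then $\|x_v-x\|\le A\theta$ as well.
For large $K$, the function $g=F_{x_v,v,e'}(\cdot,\rho_v)$ therefore satisfies
$|g^{(l)}(0)|\ge\frac12e^{-A_2K}$. The $l$-th difference quotient of $g$ at $0$ with
step $\theta/(2\ell)$ is a value of $g^{(l)}$ on $[0,\theta/2]$. So
\[
|g^{(l)}(0)|\le(4\ell/\theta)^l\|g\|_{[0,\theta/2]}+\theta e^{A_3K},
\]
and $\|g\|_{[0,\theta/2]}\ge e^{-AK}$.

Now $g$ is the restriction to a great circle through $v$ of the function
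$u'\mapsto\mathcal W(z_v+\rho_vu',u',\rho_v)$, which is $e^{AK}$-Lipschitz on $\Sp$.
This function consequently has constant sign, and modulus at least $e^{-AK}$, on a
cap of radius $e^{-AK}$ contained in the open cap of center $v$ and radius $\theta$.
On the latter, $h_*=h_v$. Let $\chi$ be a bump of the same sign supported in the
small cap, with $\|\chi\|_{C^2}=1$ and $\int_\Sp|\chi|\ge e^{-AK}$. Then (\ref{var})
gives (\ref{onto}).

\medskip
\noindent{\bf Step 5 (conclusion).} By (\ref{onto}) and the separation theorem, the
convex set $\{D\Phi_p(h_*)\chi:\|\chi\|_{C^2}\le 1\}$ contains a ball of radius
$e^{-AK}$ around $0$. Choose preimages of the vectors of an orthonormal basis. Since
$\dim\mathcal V\le(K+1)^m$, this produces a linear right inverse
$\Psi:\mathcal V\to C^2(\Sp)$ of $D\Phi_p(h_*)$ of norm at most $e^{AK}$. By
(\ref{taylor}), there is $A_4$ such that, for $|w|\le\delta:=e^{-A_4K}$, we have
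$h_*+\Psi w\in\mathcal H$ and
\[
\Phi_p(h_*+\Psi w)=\Phi_p(h_*)+w+\Theta(w),\qquad|\Theta(w)|\le\delta/2,
\]
with $\Theta$ continuous. The vector $w_0=\Phi_{p'}(h_*)-\Phi_p(h_*)$ satisfies
$|w_0|\le e^{AK}\|p-p'\|_{L^1}$. So $|w_0|\le\delta/2$ if $K=\lceil cL\rceil$ with
$c$ small. By Brouwer's theorem, $w\mapsto w_0-\Theta(w)$ has a fixed point $w$ with
$|w|\le\delta$. For $h=h_*+\Psi w$ and $h'=h_*$, we obtain
$\Phi_p(h)=\Phi_{p'}(h')$.\qed

\subsubsection{Proof of Lemma \ref{lem:bw}}\label{ss:bw}

Bernstein's lemma (Ransford \cite{R}, Theorem 5.5.7) states that
$|\varphi(z)|\le e^{Dg_E(z)}\|\varphi\|_E$ for every polynomial $\varphi$ of degree
at most $D$, where $E\subset\mathbb C$ is a non-polar compact set and $g_E$ is the
Green function of its complement with pole at infinity. Let $\mathcal T_q$ be the
Chebyshev polynomial of degree $q$, and let $J\subset[-1,1]$ be a closed interval of
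length at least $\delta$. The set $E=\mathcal T_q^{-1}(J)$ lies in $[-1,1]$, and
$g_E=q^{-1}g_J\circ\mathcal T_q$. Since $g_J\le\log(8/\delta)$ on $[-1,1]$,
\begin{equation}\label{bern}
\|\varphi\|_{[-1,1]}\le(8/\delta)^{D/q}\|\varphi\|_{\mathcal T_q^{-1}(J)}.
\end{equation}

For $l\ge 0$, put $q_l=2^{l^2}$, $a_l=q_l^{-5}$ and
$f_l=\sum_{i=1}^la_i\mathcal T_{q_i}$. By Markov's inequality,
$|\mathcal T_q''|\le q^4$ on $[-1,1]$, so $f_l$ converges in $C^2([-1,1])$ to a
function $f$. Consider the strips
\[
\Omega_l=\{(s,f_l(s)+t):|s|\le 1,\ |t|\le a_{l+1}\}.
\]
Let $Q$ be a polynomial in two variables of degree at most $K$, and let
$|t|\le a_{l+1}$. The polynomial $\varphi(s)=Q(s,f_l(s)+t)$ has degree at most
$Kq_l$. The interval
\[
J=\{y\in[-1,1]:|a_{l+1}y-t|\le a_{l+2}\}
\]
has length at least $a_{l+2}/a_{l+1}$, and $(s,f_l(s)+t)\in\Omega_{l+1}$ whenever
$\mathcal T_{q_{l+1}}(s)\in J$. By (\ref{bern}),
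\[
\|Q\|_{\Omega_l}\le
\exp\left(K\frac{q_l}{q_{l+1}}\log\frac{8a_{l+1}}{a_{l+2}}\right)
\|Q\|_{\Omega_{l+1}}.
\]
The coefficient of $K$ is $O((l+1)4^{-l})$, which is summable, and $\Omega_l$
converges to the graph of $f$. Hence, on the rectangle
$\Omega_0=[-1,1]\times[-a_1,a_1]$,
\begin{equation}\label{graph}
\|Q\|_{\Omega_0}\le e^{AK}\max_{|s|\le 1}|Q(s,f(s))|.
\end{equation}

Extend $f$ to a compactly supported $C^2$ function on $\R$, and set
\[
C^\varepsilon=\{x\in\R^m:\|x\|^2\le 1+\varepsilon f(2x_1)\}.
\]
For small $\varepsilon>0$, this is a convex body with $C^2$ boundary and positive
curvature. The gradient of its support function is the inverse of its Gauss map,
which tends to the identity in $C^1(\Sp)$ as $\varepsilon\to 0$. We can thus fix
$\varepsilon$ such that $\varepsilon|f|\le 1/4$ and $h_0:=h_{C^\varepsilon}$
satisfies $\|h_0-1\|_{C^2}\le\eta$.

With $x'=(x_1,\dots,x_{m-1})$, any $P$ of degree at most $K$ can be written
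\[
P(x)=P_0(x',\|x\|^2-1)+x_mP_1(x',\|x\|^2-1),
\]
where $P_0$ and $P_1$ are polynomials of degree at most $K$. If $|x_1|\le 1/2$ and
$\|(x_2,\dots,x_{m-1})\|\le 1/2$, then $\partial C^\varepsilon$ contains two points
$(x',\pm x_m)$ with $x_m\ge 1/2$. Adding and subtracting the values of $P$ there gives
\[
|P_i(x',\varepsilon f(2x_1))|\le 2\|P\|_{\partial C^\varepsilon},\qquad i=0,1.
\]
Apply (\ref{graph}) to $Q(s,y)=P_i(s/2,x_2,\dots,x_{m-1},\varepsilon y)$. It follows
that $P_0$ and $P_1$ are bounded by $2e^{AK}\|P\|_{\partial C^\varepsilon}$ on a
compact set with nonempty interior which depends only on $m$ and $\varepsilon$.
Inequality (\ref{coef}) completes the proof.\qed

\end{document}
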